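# Sharp Thresholds for Noisy Pooling Experiments with Consecutive Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine asymptotically how many nonadaptive pools are needed to identify consecutive positives exactly from noisy results. The $n$ clones contain $r=n^{\theta+o(1)}$ runs of positives, $0<\theta<1$, with bounded lengths in fixed proportions. Each pool returns one of finitely many levels, all with positive likelihood. Luo and Zhang gave a necessary condition for random $k$-set designs. We strengthen it to an explicit sharp threshold, above which the error probability tends to 0 and below which it tends to 1. When $1/(1-\theta)$ is not an integer, we also find the sharp threshold over all nonadaptive designs, as a variational formula. Suppose that the run lengths are $1,\dots,L$ with $L\ge2$, and that $\theta$ exceeds an explicit noise-dependent value. Then the restriction on $1/(1-\theta)$ is unnecessary, the formula reduces to seven real variables, and random $k$-set designs are strictly suboptimal.

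**Index Terms**—pooling experiment, noisy group testing, consecutive positives, random $k$-set design, sharp threshold, strong converse.

## 1 Introduction

Group testing goes back to Dorfman's scheme for screening blood samples [2]. In DNA library screening the items are clones, and each pool of clones is tested for the presence of a positive. The pools are usually fixed in advance and their results are unreliable. The basic question is how many pools allow every positive to be identified.

### 1.1 Unstructured Positives

For $n^\theta$ uniformly placed positives and error-free results, Coja-Oghlan et al. [4] found the sharp threshold over all nonadaptive designs. For noisy binary results, Chen and Scarlett [5] and Coja-Oghlan et al. [6] found sharp thresholds for particular random designs, including those of constant or near-constant column weight. The survey [3, Sec. 4.6.2] records the corresponding question for arbitrary designs as open.

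### 1.2 Consecutive Positives

On a clone map the clones overlap in a linear order, so positives occur in runs [7]. Colbourn [8] and Müller and Jimbo [9] constructed combinatorial designs for one run. Luo and Zhang [1] considered several runs and noisy multilevel results. Their Necessity Theorem, derived from Fano's inequality, states that the error probability of a random $k$-set design with $m$ pools can vanish only if
$$\log|\Omega(\boldsymbol d)|\le I(\boldsymbol d,f,m,k)+1. \tag{I}$$
Here $\Omega(\boldsymbol d)$ is the family of possible positive sets, and the right side is an information bound recalled in Section 5.1.

Later work includes approximate recovery under structured priors [10], and bounds for clusters in graphs [12], which do not identify a sharp threshold. Closest to our setting, Ravi and Shomorony [11] treated order $\log n$ Markovian bursts without noise. They came within a factor $1/\ln2$ of the entropy bound by pooling blocks of neighbors.

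Under Assumptions 1 and 2 below, we prove three results.

1. Theorem 7 gives the sharp threshold for random $k$-set designs. Asymptotically, (I) is one of its conditions.
2. Theorem 8 gives the sharp threshold over all nonadaptive designs when $1/(1-\theta)$ is not an integer.
3. Theorem 9 evaluates that threshold for lengths $1,\dots,L$, $L\ge2$, and all $\theta$ above an explicit value. It then lies strictly between the bound (I) and the threshold for random $k$-set designs.

Proofs are in the appendices.

## 2 Stochastic Models

This section fixes the prior and the noise. Logarithms are natural, $\Lambda=\log n$, and $D(\cdot\|\cdot)$ is relative entropy.

### 2.1 Prior Distribution of Consecutive Positives

Fix a finite set $\mathcal L$ of positive integers with maximum $L$. A *run* is an interval of integers with length in $\mathcal L$. A *configuration* $F$ is a finite set of runs, any two separated by at least two integers, and $\#F$ is its number of runs. A set *meets* $F$ if it meets a run of $F$, and *misses* $F$ otherwise.

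**Assumption 1.** *The positives form a configuration $X$ that is uniform on the set $\Omega$ of configurations in $[n]$ with $r_\ell$ runs of each length $\ell\in\mathcal L$. Here $r=\sum r_\ell=n^{\theta+o(1)}$ with $0<\theta<1$ fixed, and $r_\ell/r\to\alpha_\ell>0$.*

Put $\bar\ell=\sum\ell\alpha_\ell$ and $|\boldsymbol d|=\sum\ell r_\ell$. For $\mathcal L\subseteq\{1,2\}$, $\Omega$ is the set $\Omega(\boldsymbol d)$ of [1] with $\boldsymbol d=(r_1+2r_2,r_2,0,0)$. All patterns tabulated in [1] have this form.

**Lemma 1.**

(a) *$\log|\Omega|=(1-\theta+o(1))r\Lambda$.*

(b) *For configurations $F$ with boundedly many runs, $\Pr(F\subseteq X)\le(1+o(1))\prod_{R\in F}r_{|R|}/n$.*

(c) *There are $\lambda_\ell=(1+O(r/n))r_\ell/n$ such that the law $\mu(X)\propto\prod_{R\in X}\lambda_{|R|}$ on all configurations in $[n]$ has $\mu(\Omega)\ge n^{-O(1)}$.*

### 2.2 Stochastic Model of Pooling Results

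We use the model of Knill et al. [13], as in [1].

**Assumption 2.** *Given $X$ and the design, the results $Y_t$ are independent. The law of $Y_t$ is $f_1$ if pool $t$ meets $X$, and $f_0$ otherwise. The laws $f_0\ne f_1$ are fixed, known and strictly positive on a finite set.*

Let $K_0=\max|\log(f_1/f_0)|$ and $Q_p=pf_0+(1-p)f_1$. Define
$$I(p)=pD(f_0\|Q_p)+(1-p)D(f_1\|Q_p),\qquad C=\max_pI(p),\qquad g(\nu)=e^\nu I(e^{-\nu}).$$
For $s\in[0,1]$ define
$$\rho_s=\sum_yf_1(y)^sf_0(y)^{1-s},\qquad \varphi_s(p)=-\log(1-p+p\rho_s),\qquad \tau_s=1-(1-\theta)s,$$
and put $\varphi_*(p)=\max_s\varphi_s(p)$ and $\psi(p)=\max_s\varphi_s(p)/\tau_s$.

**Lemma 2.**

(a) *$g$ is increasing and concave, with $g(0)=0$ and $g'(0)=D(f_1\|f_0)$.*

(b) *$\varphi_s(p)$ is concave in $s$, vanishes at $s=0,1$, and is maximized at an $s$ that does not depend on $p$.*

(c) *$\varphi_s(p)/p$ is nondecreasing in $p$. Uniformly in $s$ and $p$, $\partial_p\varphi_s=O(1)$ and $p\,\partial_p\varphi_s=O(\varphi_s)$.*

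A decoder succeeds if it outputs $X$. We call $c$ the *sharp threshold* of a class of designs if the following holds for every $\varepsilon>0$. Some designs in the class with at most $(c+\varepsilon)r\Lambda$ pools have error probability tending to 0. With at most $(c-\varepsilon)r\Lambda$ pools, the error probability tends to 1 for all designs in the class and all decoders.

## 3 Periodic Pooling Schemes

This section describes the designs that attain the thresholds.

### 3.1 Motivation and Related Work

Putting neighboring clones into the same pools, as in [8] and [11], locates runs cheaply but hides their endpoints. We therefore allow any periodic mixture of blocks, and pools of several densities.

Two families of conditions arise. The first adapts the conditional information bounds of [14], [15], and its proof uses information-density decoding as in [15]. The second is a local Chernoff condition, analogous to those in [5], [6] and [16]. We pass from approximate to exact recovery by a leave-one-out argument, an idea used for community detection in [17].

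### 3.2 Problem Formulation

A *scheme* consists of a period $w$, finitely many *kinds* $\kappa$ with masses $M_\kappa>0$, and weights $x_\kappa(B)\ge0$ on finite nonempty sets $B\subset\mathbb Z$. The weights are invariant under translation by $w$. Sets with some positive weight are called *tiles*, and their diameters must be bounded. The *mass* of the scheme is $\sum M_\kappa$.

The associated random design has $m_\kappa=(M_\kappa+o(1))r\Lambda$ pools of kind $\kappa$. Independently for each $\kappa$ and each $B$ with $x_\kappa(B)>0$, the set $B\cap[n]$ is put into $k_\kappa(B)=(x_\kappa(B)+o(1))\Lambda$ distinct, uniformly chosen pools of kind $\kappa$.

Let $x_\kappa(F,G)$ be the total weight of the tiles that meet $F$ and miss $G$, and write $x_\kappa(R)=x_\kappa(\{R\},\emptyset)$. A *type* is a run modulo translation by $w$, and has frequency $\alpha(R)=\alpha_{|R|}/w$. For a set $T$ of types put
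$$\alpha(T)=\sum_{R\in T}\alpha(R),\qquad \nu_\kappa(T)=\frac1{M_\kappa}\sum_{R\in T}\alpha(R)x_\kappa(R).$$
The *load* $\nu_\kappa$ is the value of $\nu_\kappa(T)$ on the set of all types, and $p_\kappa=e^{-\nu_\kappa}$. Define
$$\Phi(T)=\sum_\kappa M_\kappa p_\kappa g(\nu_\kappa(T)),$$
$$E(F,G)=\max_{0\le s\le1}\Big\{\sum_\kappa\big[x_\kappa(F,G)\varphi_s(p_\kappa)+x_\kappa(G,F)\varphi_{1-s}(p_\kappa)\big]+(1-\theta)\big(s\#F+(1-s)\#G\big)\Big\}.$$
The scheme is *feasible* if
$$\Phi(T)>(1-\theta)\alpha(T)\quad\text{for every nonempty }T, \tag{II}$$
$$E(F,G)>1\quad\text{for all configurations }F\ne G. \tag{III}$$
These conditions do not involve $n$.

**Lemma 3.** *The random design of a feasible scheme has a decoder whose error probability tends to 0.*

## 4 Necessary Conditions for Arbitrary Designs

This section shows that a successful design yields a scheme with essentially the same number of pools.

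### 4.1 Dependent Pools

In an arbitrary design, the pools containing a given clone may overlap heavily, so the events that other positives mask them are dependent. Without noise, one bounds the probability that all of them are masked by a correlation inequality [4], [18]. With noise, partial masking matters too. The next lemma shows that dependence still cannot help the decoder.

For $a,b>0$, let
$$e(i,j)=\sum_y\min\big\{a\,(f_1^{\otimes i}\otimes f_0^{\otimes j})(y),\ b\,(f_0^{\otimes i}\otimes f_1^{\otimes j})(y)\big\}.$$

**Lemma 4.** *Let $U^+$ and $U^-$ be disjoint. Let $Z_t$, $t\in U^+\cup U^-$, be nonincreasing $\{0,1\}$-valued functions of finitely many independent bits, with means $p_t$ and $\sum\sqrt{p_t}\le K\Lambda$. Put $N^\pm=\sum_{t\in U^\pm}Z_t$. Then*
$$\mathbb E\,e(N^+,N^-)\ge n^{-o(1)}\min_{0\le s\le1}a^sb^{1-s}\exp\Big\{-\sum_{U^+}\varphi_s(p_t)-\sum_{U^-}\varphi_{1-s}(p_t)\Big\},$$
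*where the $o(1)$ depends only on $K$, $f_0$ and $f_1$.*

### 4.2 From Designs to Schemes

Fix $w\ge L+2$ and cut $[n]$ into blocks of $w$ clones, ignoring a remainder. The last two clones of a block are *separators*, and the others form a *cell*. Given a set $\mathcal C$ of cells and a set $T$ of runs inside these cells, put
$$r(T)=\sum_{R\in T}\frac{r_{|R|}}n,\qquad \nu_t(T)=\sum_{R\in T,\ R\text{ meets pool }t}\frac{r_{|R|}}n.$$
The load $\nu_t$ is the value of $\nu_t(T)$ on all runs inside cells of $\mathcal C$, and $p_t=e^{-\nu_t}$.

**Lemma 5.** *Suppose that, along a sequence of $n$, deterministic designs with $m=O(r\Lambda)$ pools succeed with probability bounded away from 0. Then there are sets $\mathcal C$ of $(1+o(1))n/w$ cells with the following property. For each $\varepsilon>0$ there is $K$ such that, for large $n$:*

(a) *Every $T$ satisfies $\sum_tp_tg(\nu_t(T))\ge((1-\theta)r(T)-\varepsilon r)\Lambda$.*

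(b) *All but $\varepsilon|\mathcal C|$ cells $c\in\mathcal C$ are good. This means that $\sum_{t\text{ meets }c}\sqrt{p_t}\le K\Lambda$, and that all configurations $F\ne G$ inside $c$ satisfy*
$$\max_s\Big\{\sum_{U^+}\varphi_s(p_t)+\sum_{U^-}\varphi_{1-s}(p_t)+(1-\theta)\big(s\#F+(1-s)\#G\big)\Lambda\Big\}\ge(1-\varepsilon)\Lambda. \tag{IV}$$
*Here $U^+$ consists of the pools that meet $F$ and miss $G$, and $U^-$ of those that meet $G$ and miss $F$.*

Call a scheme *weakly feasible* if it satisfies (II), and satisfies (III) whenever $(1-\theta)\max(\#F,\#G)<1$.

**Lemma 6.** *Suppose that, along a sequence of $n$, designs with at most $Mr\Lambda$ pools succeed with probability bounded away from 0. Then for every $M'>M$ there is a weakly feasible scheme of mass at most $M'$.*

## 5 Sharp Thresholds

Assumptions 1 and 2 hold throughout this section.

### 5.1 Random k-set Designs

In a random $k$-set design, each clone independently joins a uniform $k$-subset of the $m$ pools. Let $\ell_0=\min\mathcal L$, and let $\delta_0$ be the least difference between two lengths in $\mathcal L$. For nonempty $S\subseteq\mathcal L$ put $a_S=\sum_{\ell\in S}\alpha_\ell$ and $b_S=\sum_{\ell\in S}\ell\alpha_\ell/\bar\ell$. For $0<\nu<\infty$ and $p=e^{-\nu}$, define
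$$c(\nu)=\max\left\{\max_S\frac{(1-\theta)a_S}{p\,g(\nu b_S)},\ \frac{\bar\ell}{\ell_0\nu\psi(p)},\ \frac{\theta\bar\ell}{2\nu\varphi_{1/2}(p)},\ \frac{\theta\bar\ell}{\delta_0\nu\varphi_*(p)}\right\}. \tag{V}$$
The last term is omitted if $|\mathcal L|=1$. Set $c(0)=c(\infty)=\infty$.

**Theorem 7 (Threshold for Random k-set Designs).** *Let $m/(r\Lambda)\to M<\infty$ and $k|\boldsymbol d|/m\to\nu\in[0,\infty]$. The least error probability tends to 0 if $M>c(\nu)$, and to 1 if $M<c(\nu)$. Hence the sharp threshold of random $k$-set designs is $c_{\rm set}=\inf_\nu c(\nu)$.*

The terms of (V) correspond to locating the runs with lengths in $S$, detecting a shortest run, ruling out a shift, and determining a length. The case $\mathcal L=\{1\}$ with binary results is the setting of [5], [6].

The quantity in (I) simplifies to $I(\boldsymbol d,f,m,k)=mI\big((1-k/m)^{|\boldsymbol d|}\big)$. By Lemma 1(a), condition (I) is therefore asymptotically the single term $S=\mathcal L$ of (V). Optimized over $k$, it gives $M\ge(1-\theta)/C$.

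### 5.2 All Designs

Let $c_{\rm opt}$ be the infimum of the masses of feasible schemes.

**Theorem 8 (Threshold for All Designs).** *If $1/(1-\theta)$ is not an integer, then $c_{\rm opt}$ is the sharp threshold over all nonadaptive designs, deterministic or random.*

*Proof.* Lemma 3 gives achievability. If $(1-\theta)\max(\#F,\#G)>1$, then (III) holds with $s=0$ or $s=1$. So, for these $\theta$, every weakly feasible scheme is feasible, and Lemma 6 gives the converse. ∎

### 5.3 Two Kinds of Pools Suffice

Let $c_{\rm two}$ be the infimum of
$$\sum_{i=1}^2\frac{\bar\ell a_i+b_i}{\nu_i}\quad\text{subject to}\quad\sum_{i=1}^2a_i\varphi_*(e^{-\nu_i})\ge\theta,\qquad\sum_{i=1}^2(a_i+b_i)\varphi_s(e^{-\nu_i})\ge\tau_s, \tag{VI}$$
over $s\in[0,1]$, $\nu_i\in(0,1]$ and $a_i,b_i\ge0$.

**Theorem 9 (Explicit Threshold).** *Let $\mathcal L=\{1,\dots,L\}$ with $L\ge2$, and suppose that*
$$(1-\theta)\psi(1)<g(1). \tag{VII}$$
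*Then $c_{\rm opt}=c_{\rm two}$ is the sharp threshold over all nonadaptive designs, whether or not $1/(1-\theta)$ is an integer. Moreover,*
$$\frac{1-\theta}C<c_{\rm two}<c_{\rm set}.$$

The left side of (VII) decreases to 0 as $\theta\to1$, so (VII) holds for all $\theta$ above some $\theta_1<1$. The designs that approach $c_{\rm two}$ use only single clones, with weights $a_i$, and long intervals, with total weights $b_i$ per clone.

## 6 Numerical Example

Take the likelihoods of [13] used in [1]:
$$f_0=(0.871,\,0.016,\,0.035,\,0.078),\qquad f_1=(0.05,\,0.11,\,0.27,\,0.57).$$
Let $\alpha_1=1/3$ and $\alpha_2=2/3$, the proportions in the prior simulated in [1]. Numerically, $C\approx0.40$, $g(1)\approx1.04$, and (VII) holds for $\theta\ge1/8$. TABLE 1 gives rounded values of the formulas, with loads near $0.9$ for the last two columns.

TABLE 1: Number of Pools Divided by $r\log n$

| $\theta$ | Necessary by (I) | All designs, $c_{\rm two}$ | Random $k$-set, $c_{\rm set}$ |
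|---|---|---|---|
| 1/4 | 1.9 | 4.2 | 5.5 |
| 1/2 | 1.3 | 6.0 | 6.9 |
| 3/4 | 0.6 | 7.7 | 8.2 |

## 7 Conclusion

Under Assumptions 1 and 2, the necessary condition of [1] extends to a sharp threshold for random $k$-set designs. It also extends to all nonadaptive designs if $1/(1-\theta)$ is not an integer or Theorem 9 applies. The remaining integer cases are open. Our results are asymptotic, and we make no claim about decoding time.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Append two negatives to the library. Elements of $\Omega$ then correspond to orderings of $r_\ell$ copies of each word $1^\ell00$ and $r_0=n+2-\sum(\ell+2)r_\ell$ copies of the word $0$. With $n'=r_0+r$, we have $|\Omega|=n'!/(r_0!\prod r_\ell!)$, which gives (a).

Deleting the words of $F$ maps $\{X:F\subseteq X\}$ injectively to the orderings of the remaining words. This gives (b).

For (c), put $q_\ell=r_\ell/n'$ and $\lambda_\ell=q_\ell/q_0^{\ell+2}$. Then $q_0^{n+2}\prod_{R\in X}\lambda_{|R|}$ is the probability that a string of independent words with law $q$ begins with $X00$. These probabilities sum to at most 1. Hence $\mu(\Omega)$ is at least the probability that $n'$ such words have exactly their expected counts. That is the most likely count vector, so $\mu(\Omega)\ge(n'+1)^{-L-1}$. ∎

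*Lemma 2.* With $p=e^{-\nu}$ we have $g(\nu)=D(f_0\|Q_p)+(e^\nu-1)D(f_1\|Q_p)$. Since $f_0+(e^\nu-1)f_1=e^\nu Q_p$, the derivative through $Q_p$ vanishes, and $g'(\nu)=D(f_1\|Q_p)/p$. The numerator is convex in $p$ and vanishes at $p=0$. So $g'$ is positive and nonincreasing in $\nu$, proving (a).

Part (b) holds because $1-p+p\rho_s$ is log-convex in $s$ and is minimized where $\rho_s$ is.

For (c), $\varphi_s$ is convex in $p$ and vanishes at $p=0$. Also $\partial_p\varphi_s\le(1-\rho_s)/\rho_s$ and $\varphi_s\ge p(1-\rho_s)$, while $\min_s\rho_s>0$. ∎

## Appendix B: Proof of Lemma 3

Let $\Delta$ bound the tile diameters, and put $J=\lfloor1/(1-\theta)\rfloor$ and $H=2J(\Delta+L)$. The *window* of a clone $y$ is $[y-H-\Delta,y+H+\Delta]$. Call $X$ *regular* if:

- each type $R$ occurs $(\alpha(R)+o(1))r$ times;
- only $o(r)$ runs are within distance $\Delta$ of another run;
- no window meets more than $J$ runs.

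The last two properties hold with probability $1-o(1)$ by Lemma 1(b) and Markov's inequality. Lemma 1(b) also bounds the first two factorial moments of each type count. Since the counts sum to $r$, the bounds on the means are asymptotically tight, and Chebyshev's inequality gives the first property. Fix a regular $X$.

**Step 1: Independent placements.** In the *Bernoulli version* of the design, $B$ joins each pool of kind $\kappa$ independently with probability $k_\kappa(B)/m_\kappa$. It joins exactly $k_\kappa(B)$ of them with probability $\Omega(\Lambda^{-1/2})$.

Consider an event determined by $Y$ and the placements of a specified set of $O(r)$ tiles, including those that meet $X$. Its actual probability is at most $\Lambda^{O(r)}=e^{o(m)}$ times its Bernoulli probability. We make the estimates of Step 2 in the Bernoulli version and transfer each one in this way.

**Step 2: Approximate recovery.** We claim that for each $\delta>0$ there is an estimate $\hat X$ such that, with probability $1-e^{-\Omega(m)}$, at most $\delta r$ tiles meet exactly one of $X$ and $\hat X$.

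Choose $\gamma>0$ with $\Phi(T)\ge(1+2\gamma)(1-\theta)\alpha(T)$ for all $T$, and let $\eta>0$ be small. For $X'\in\Omega$ and $G\subseteq X'$, a tile is *private* if it meets $G$ and misses $X'\setminus G$. Let $P_G(Y|X')$ be the average of the likelihood $P(Y|X')$ over Bernoulli placements of the private tiles. Accept $X'$ if
$$\log\frac{P(Y|X')}{P_G(Y|X')}\ge(1+\gamma)(1-\theta)\#G\,\Lambda\quad\text{for all }G\subseteq X'\text{ with }\#G\ge\eta r.$$
Let $\hat X$ be a most likely accepted configuration.

Suppose $X'=X$ and $G$ has $z_Rr$ runs of type $R$. The left side is a sum of $m$ independent bounded terms. By regularity, its mean is
$$r\Lambda\sum_\kappa M_\kappa p_\kappa\,g\Big(\sum_Rz_Rx_\kappa(R)/M_\kappa\Big)+o(m).$$
The sum over $\kappa$ is concave in $z$. It is at least $(1+2\gamma)(1-\theta)\sum z_R$ at the vertices of the box $\prod[0,\alpha(R)]$, and hence throughout the box. Hoeffding's inequality and a union bound over $2^r$ sets $G$ show that $X$ is accepted with probability $1-e^{-\Omega(m)}$.

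For another $X'$, let $G$ consist of its $j$ runs at distance more than $\Delta$ from $X$. The number of $X'$ with a given $j$ is at most
$$2^{O(r)}(nL)^j/j!\le\exp\{(1-\theta)j\Lambda+o(m)\}.$$
The private tiles of $G$ miss $X$, so their placements are independent of $Y$ and of the other tiles. Thus $P/P_G$ has mean 1. By Markov's inequality, the probability that any $X'$ with $j\ge\eta r$ is accepted is $e^{-\Omega(m)}$.

At most $e^{\eta r\Lambda+o(m)}$ candidates remain. Suppose more than $\delta r$ tiles meet exactly one of $X$ and $X'$. Only $O(r)$ tiles meet either, and each joins a given pool with probability $O(1/r)$. So the expected number of pools meeting exactly one of $X,X'$ is $\Omega(\delta r\Lambda)$. If there are $N$ such pools, then $P(Y|X')\ge P(Y|X)$ has probability at most $\rho_{1/2}^N$. By independence of the pools, $\mathbb E\rho_{1/2}^N\le e^{-c\delta r\Lambda}$ for a constant $c>0$. Taking $\eta<c\delta$ proves the claim.

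**Step 3: The background of a clone.** Fix $y$ and $\varepsilon>0$. Let $W$ be the set of tiles meeting $[y-H,y+H]$. They have $O(\Lambda)$ placements in total. The *background* of a pool is positive if the pool contains a tile outside $W$ that meets $X$, and negative otherwise.

Let $\tilde A$ be the design $A$ with the placements of $W$ redrawn independently. Apply Step 2 to $(\tilde A,Y)$, and estimate the backgrounds by using $\hat X$ in place of $X$.

Suppose first that $Y$ were generated from $\tilde A$. Then, except with probability $e^{-\Omega(m)}$, only $O(\delta m)$ backgrounds are wrong. The actual placements of $W$ are independent of this set of pools. So at least $\varepsilon\Lambda$ of them fall in it with probability at most $2^{O(\Lambda)}(O(\delta))^{\varepsilon\Lambda}+e^{-\Omega(m)}$.

The true joint law has density at most $e^{K_0\cdot O(\Lambda)}=n^{O(1)}$ with respect to this modified law, with exponent independent of $\delta$. Choose $\delta$ small. Then, with true probability $1-O(n^{-2})$, fewer than $\varepsilon\Lambda$ pools used by $W$ have a wrongly estimated background.

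Two further events fail with probability $n^{-\omega(1)}$.

- At least $(p_\kappa-\varepsilon)m_\kappa$ pools of each kind have negative background. This follows from Step 1 and Hoeffding's inequality.
- At most $\varepsilon\Lambda$ placements of $W$ fall in a pool used by an earlier one. Each does so with conditional probability $O(\Lambda/m)$.

**Step 4: The decision.** Consider the configurations $G$ in $[n]$ with at most $J$ runs, all meeting the window of $y$. Score $G$ by its log-likelihood, computed from the estimated backgrounds and the tiles of $W$, minus $(1-\theta)\#G\,\Lambda$. Declare $y$ positive if a chosen maximizer covers $y$.

Let $F$ consist of the runs of $X$ meeting the window, and let $G$ disagree with $F$ at $y$. Link runs of $F\cup G$ at distance at most $\Delta$. Let $F'$ and $G'$ be the parts of $F$ and $G$ in the component covering $y$. Then $F'\ne G'$, and both lie within distance $H$ of $y$. A tile that meets $F'$ and misses $G'$ belongs to $W$ and misses $G$, and symmetrically. Only finitely many pairs $(F',G')$ occur modulo the period, so $E(F',G')\ge1+\gamma'$ for a fixed $\gamma'>0$. Let $s$ attain $E(F',G')$.

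On the events of Step 3, $G$ can beat $F$ only if the likelihood ratio of $G$ to $F$, computed with the true backgrounds, is at least $n^{(1-\theta)(\#G-\#F)-K_0\varepsilon}$. Apply Markov's inequality to the $(1-s)$th power of this ratio. Given the design, the probability is at most
$$n^{(1-s)(1-\theta)(\#F-\#G)+O(\varepsilon)}\rho_s^{N^+}\rho_{1-s}^{N^-}.$$
Here $N^+$ counts the placements on negative background of tiles that meet $F'$ and miss $G'$, and $N^-$ is defined symmetrically. Shared pools are absorbed in the $O(\varepsilon)$.

Given the earlier placements, each placement of kind $\kappa$ has negative background with probability at least $p_\kappa-2\varepsilon$. Average over the placements, and multiply by $\Pr(F\subseteq X)\le n^{-(1-\theta)\#F+o(1)}$. The pair $(F,G)$ contributes at most $n^{-E(F',G')+O(\varepsilon)}$. There are $O(1)$ pairs for each $y$, so for small $\varepsilon$ the sum over all $y$ tends to 0. ∎

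## Appendix C: Proof of Lemma 4

We use Harris's inequality [19]: for increasing events of independent bits, the probability of the intersection is at least the product of the probabilities.

**Step 1: Fixed counts.** This is the tilting argument of [20]. Let $P$ and $P'$ be the two product laws in $e(i,j)$, and put $V=\log(aP/bP')$. Let $s$ minimize $\Psi(s)=a^sb^{1-s}\rho_s^i\rho_{1-s}^j$ on $[0,1]$. Under the law $(aP)^s(bP')^{1-s}/\Psi(s)$,
$$e(i,j)=\Psi(s)\,\mathbb E\min\{e^{(1-s)V},e^{-sV}\}.$$
The mean of $V$ is $(\log\Psi)'(s)$. It is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. The variance is at most $K_0^2(i+j)$. In each case Chebyshev's inequality gives
$$e(i,j)\ge\tfrac34e^{-2K_0\sqrt{i+j}}\min_s\Psi(s). \tag{C.1}$$

**Step 2: A lower tail.** Fix $q\in(0,1)$ and $\beta>0$. We claim that there is a constant $j_0$ such that any $j$ of the $Z_t$ with means at most $q-\beta$ satisfy, for all $z\in[0,1]$,
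$$\Pr\Big(\sum Z_t\le(z+\beta)j+j_0\Big)\ge e^{-j(D(z\|q)+\beta)}. \tag{C.2}$$
Here $D(z\|q)$ is binary relative entropy.

Take a large fixed integer $u\ge1/\beta$, and put $z'=\lceil zu\rceil/u$. In any subfamily, the fraction of ones is at most $q$ with probability at least $\beta$, by Markov's inequality. Draw $u$ indices independently and uniformly from the subfamily. The corresponding sum is at most $z'u$ with probability at least
$$\beta\Pr(\mathrm{Bin}(u,q)\le z'u)\ge\frac\beta{u+1}e^{-uD(z'\|q)}\ge2e^{-u(D(z\|q)+\beta)}.$$
The last inequality holds uniformly in $z$ once $u$ is large.

If the subfamily has at least $j_0$ members, an index repeats with probability at most $u^2/j_0$. For large $j_0$, some $u$ distinct indices therefore have sum at most $z'u$ with probability at least $e^{-u(D(z\|q)+\beta)}$. Remove them, and repeat until fewer than $j_0$ indices remain. The events obtained are increasing, so Harris's inequality gives (C.2).

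**Step 3: Optimization.** Fix $\eta>0$. The indices with $p_t<\eta^2$ have total mean at most $\eta K\Lambda$. Their sum is thus at most $2\eta K\Lambda$ with probability at least $1/2$.

At most $K\Lambda/\eta$ indices remain. For each of them, round $p_t+\eta^2$ up to a multiple of $\eta^2$, capped at 1. By Lemma 2(c), using the rounded values changes the sums of $\varphi$ by $O(\eta\Lambda)$.

Group these indices by sign and rounded value. Let group $i$ have size $j_i$ and value $q_i$. Write $\rho_s^{(i)}$ for $\rho_s$ or $\rho_{1-s}$, according to its sign. If $q_i<1$, apply (C.2) with $\beta=\eta^2$ and any $z_i$. If $q_i=1$, take $z_i=1$, which needs no estimate. Harris's inequality and (C.1) give, for large $n$,
$$\log\mathbb E\,e\ge\min_s\Big\{s\log a+(1-s)\log b+\sum_ij_i\big[z_i\log\rho_s^{(i)}-D(z_i\|q_i)\big]\Big\}-O(\eta\Lambda).$$
The expression in braces is continuous, convex in $s$ and concave in $z$, on compact convex domains. By the minimax theorem [21], the maximum over $z$ and the minimum over $s$ may be exchanged. Finally,
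$$\max_z\{z\log\rho-D(z\|q)\}=\log(1-q+q\rho).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix D: Proof of Lemma 5

**Step 1: Independent cells.** By Lemma 1(c), under $\mu$ the event that $X\in\Omega$ and decoding succeeds has probability at least $n^{-O(1)}$. Call a cell *clean* if the separators on both sides are negative. If $X\in\Omega$, only $O(r)$ cells are not clean.

Condition on all clones outside clean cells. For some outcome with $O(r)$ unclean cells, the conditional success probability is at least $n^{-O(1)}$. Fix it. The clean cells now have independent states $X_c$, with $\pi_F=\Pr(X_c=F)\propto\prod_{R\in F}\lambda_{|R|}$. In particular, $\pi_F=n^{-(1-\theta)\#F+o(1)}$.

Deleting known clones from the pools cannot lower the best success probability. Indeed, the decoder can recreate the old results by redrawing from $f_1$ every result whose pool contained a known positive. Delete the known clones.

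A pool that meets more than $\Lambda^2n/r$ clean cells meets $X$ with probability $1-e^{-\Omega(\Lambda^2)}$. Discard these pools, since their results can be simulated at a loss of $n^{-\omega(1)}$.

Only $O(n/\Lambda)$ cells meet more than $\Lambda^4$ of the remaining pools. Condition on their most favorable states and delete them too. Let $\mathcal C$ be the set of cells left. The success probability is still at least $n^{-O(1)}$.

It suffices to prove (a) and (IV) with sums over the remaining pools, because all terms are nonnegative. These pools have $\nu_t=O(\Lambda^2)$, and $\sum_c\Pr(X_c\text{ meets }t)=\nu_t+o(1)$.

**Step 2: Candidates.** Put $h=\Lambda^6$, and generate $X$ in two stages. First, each cell independently receives the *candidate* $F\ne\emptyset$ with probability $h\pi_F$, and otherwise receives none. Then each candidate is kept according to an independent bit $\xi_c$ of mean $1/h$. Each result $Y_t$ is generated using its own independent noise variable.

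For any prescribed $T$, Chernoff's bounds show that the following hold with probability $1-n^{-\omega(1)}$:

- There are $O(hr)$ candidates.
- Each pool meets $O(h\Lambda^2)$ cells that have a candidate.
- Each pool $t$ meets $h(\nu_t+o(1))$ candidates, of which $h(\nu_t(T)+o(1))$ are single runs in $T$.

We condition on such candidates when estimating probabilities. They are not revealed to the decoder.

**Step 3: Proof of (a).** Suppose (a) fails for $T$. Let $X_T$ be the part of $X$ in cells whose state is a single run in $T$, and let $X^\circ$ be the rest. Let $Q(\cdot|X^\circ)$ be the product law whose $t$th factor is $f_1$ if pool $t$ meets $X^\circ$, and $Q_{\exp(-\nu_t(T))}$ otherwise.

Given the candidates, $\log[P(Y|X)/Q(Y|X^\circ)]$ has mean $\sum_tp_tg(\nu_t(T))+o(m)$. Each bit changes it by $O(\Lambda^4)$, and each noise variable by $O(1)$. The bounded differences inequality [22] bounds a deviation of size $u$ by $2\exp(-2u^2/\sum c_i^2)$, where the $c_i$ are these changes. So the deviation is $o(r\Lambda)$ with probability $1-n^{-\omega(1)}$.

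With the same probability, $\#X_T\ge r(T)-o(r)$. Also $P(X|X^\circ)\le\prod_{R\in X_T}\lambda_{|R|}$. Hence, with probability $1-n^{-\omega(1)}$,
$$P(X|X^\circ)P(Y|X)\le e^{-\varepsilon r\Lambda/2}Q(Y|X^\circ).$$
For each $(X^\circ,Y)$, at most one $X$ is decoded correctly. Summing the last inequality bounds the success probability by $e^{-\varepsilon r\Lambda/2}+n^{-\omega(1)}$, a contradiction.

**Step 4: Proof of (b).** Any pool $t$ meets $O(\nu_tn/r)$ cells of $\mathcal C$. Summing over all original pools,
$$\sum_c\sum_{t\text{ meets }c}\sqrt{p_t}=O(n/r)\sum_t\nu_te^{-\nu_t/2}=O(n\Lambda).$$
For large $K$, all but $\varepsilon|\mathcal C|/2$ cells therefore satisfy the first condition of (b).

Suppose more than $\varepsilon|\mathcal C|/2$ of these cells violate (IV). Then $\Omega(n)$ of them do so for the same pair $(F,G)$, up to translation, and by symmetry we may take $F\ne\emptyset$. Setting $s=1$ shows that $n\pi_F\ge n^{\varepsilon-o(1)}$. So, with probability $1-n^{-\omega(1)}$, $\Omega(hn\pi_F)$ of these cells have candidate $F$.

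For such a cell, let $X^c$ be $X$ with the state of $c$ set to $G$, and put
$$\zeta_c=\xi_c\min\Big\{1,\frac{\pi_GP(Y|X^c)}{\pi_FP(Y|X)}\Big\}.$$
Let $Z_t$ indicate that no kept candidate of another cell meets pool $t$. Given the candidates, the $Z_t$ are nonincreasing in the bits and have means $(1+o(1))p_t$. Apply Lemma 4 with $a=\pi_F$ and $b=\pi_G$. Since (IV) fails,
$$\mathbb E\zeta_c=\frac{\mathbb E\,e(N^+,N^-)}{h\pi_F}\ge\frac{n^{-1+\varepsilon-o(1)}}{\pi_F}.$$

The variable $\zeta_c$ depends only on $\xi_c$, the noise of the pools meeting $c$, and the bits of the candidates meeting those pools. By Steps 1 and 2, this set of variables intersects those of only $\Lambda^{O(1)}$ other such cells. Choose greedily $n^{1-o(1)}\pi_F$ cells with disjoint sets. Their $\zeta_c$ are independent, lie in $[0,1]$, and have total mean at least $n^{\varepsilon-o(1)}$. Thus $\sum\zeta_c\ge n^{\varepsilon/2}$ with probability $1-n^{-\omega(1)}$.

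No pool meets two chosen cells, so posterior ratios multiply when any subset of the chosen cells with $\xi_c=1$ is switched to $G$. It follows that
$$P(X|Y)\le\prod_c(1+\zeta_c)^{-1}\le2^{-\sum\zeta_c}.$$
For any $\beta$, the probability that decoding succeeds and $P(X|Y)\le\beta$ is at most $\beta$. The success probability is therefore $n^{-\omega(1)}$, a contradiction. ∎

## Appendix E: Proof of Lemma 6

By averaging, we may assume that the designs are deterministic. Fix a small $\gamma>0$, then $w\ge(2L+2)/\gamma$, and then $\varepsilon\le\gamma^2$. Implied constants here depend only on $M$, $\theta$, the $\alpha_\ell$ and the noise. Apply Lemma 5. The scheme will be read off from one sufficiently large $n$.

**Step 1: Finitely many kinds and cells.** Choose $H\ge1$ with $He^{-H}\le\varepsilon$ and $Ke^{-H/2}\le\varepsilon$, and discard the pools with $\nu_t>H$. By Lemma 2, this loses $O(\varepsilon r\Lambda)$ in Lemma 5(a), and $O(\varepsilon\Lambda)$ in (IV) for good cells. Each good cell now meets at most $Ke^{H/2}\Lambda$ pools.

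Sort the pools into kinds by $\lfloor\nu_t/\varepsilon\rfloor$. If a nonempty kind has $m_\kappa$ pools, put $M_\kappa=m_\kappa/(r\Lambda)$. For each nonempty subset $B$ of a good cell $c$, let $u_c(\kappa,B)\Lambda$ be the number of pools of kind $\kappa$ whose intersection with $c$ is $B$.

In coordinates relative to the cell, the vectors $u_c$ lie in a bounded set of bounded dimension. Partition the good cells into boundedly many classes, within which these vectors differ by at most $\varepsilon$ in $\ell^1$. Fix an integer $P$ at least $1/\varepsilon$ times this bound on the number of classes. Cut each class into groups of $\lfloor|\mathcal C|/P\rfloor$ cells, dropping remainders. There are between $(1-2\varepsilon)P$ and $P$ groups.

**Step 2: A first scheme.** Take period $wP$, consisting of $P$ blocks. Assign one block to each group and leave the others blank. The *margin* consists of the clones within distance $L$ of a separator. In the block of a group, each $B$ contributes the group average of $u_c(\kappa,B)$ to the weight of the tile obtained by removing the margin from $B$, unless that set is empty. Let $\mathcal Q_0$ be the union of the margin and the blank blocks. Its density is $O(\gamma)$.

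Let $T$ be a set of types that avoid $\mathcal Q_0$, and let $T'$ be the corresponding runs in all cells of the groups. Double counting gives
$$r(T')=(1+o(1))r\alpha(T),\qquad\frac1{m_\kappa}\sum_{t\text{ of kind }\kappa}\nu_t(T')=(1+o(1))\nu_\kappa(T).$$
Runs that meet a separator meet no tile, and removing the margin only lowers loads. So the same count gives $\nu_\kappa\le\nu_t+2\varepsilon$ for every pool $t$ of kind $\kappa$. Lemma 5(a) and Jensen's inequality yield
$$\Phi(T)\ge(1-\theta)\alpha(T)-O(\varepsilon). \tag{E.1}$$

Next, let $F\ne G$ cover the same clones of $\mathcal Q_0$. A run that meets a separator lies in the margin together with its two neighbors, so $F$ and $G$ have the same such runs. Hence, in some nonblank cell, the configurations $F_c$ and $G_c$ of runs inside that cell differ.

If a subset $B$ of this cell meets $F_c$ and misses $G_c$, it contains a clone covered by $F$ but not by $G$. That clone lies outside the margin. The tile obtained from $B$ therefore meets $F$ and misses $G$. The same holds with $F$ and $G$ exchanged. By (IV), Lemma 2(c) and the choice of the classes,
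$$E(F,G)\ge1-O(\varepsilon). \tag{E.2}$$

**Step 3: Strict inequalities.** Multiply all masses and weights by $1+\gamma$. The loads do not change. If $(1-\theta)\max(\#F,\#G)<1$, the last term in $E(F,G)$ is at most $1-\sigma$ for some $\sigma=\sigma(\theta)>0$. So (E.2) becomes
$$E(F,G)\ge1-O(\varepsilon)+\gamma(\sigma-O(\varepsilon))>1.$$

Among sets of types avoiding $\mathcal Q_0$, let $T_0$ maximize $(1+\gamma/2)(1-\theta)\alpha(T)-\Phi(T)$. The maximum is nonnegative, so the scaled form of (E.1) gives $\alpha(T_0)=O(\varepsilon/\gamma)=O(\gamma)$. Since $g$ is concave with $g(0)=0$, the function $\Phi$ is subadditive. For $T$ avoiding $\mathcal Q_0$ and disjoint from $T_0$, maximality gives
$$\Phi(T)\ge\Phi(T\cup T_0)-\Phi(T_0)\ge(1+\gamma/2)(1-\theta)\alpha(T).$$

Let $\mathcal Q$ be $\mathcal Q_0$ together with all clones in runs of the types in $T_0$. Its density $q$ is $O(\gamma)$. Choose a constant $x$ with $xI(1/e)>1$ and $x\varphi_{1/2}(1/e)>1$. Add one kind, of mass $x\bar\ell q$, whose tiles are the single clones of $\mathcal Q$, each with weight $x$. Its load is 1.

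The new kind gives (III) for every pair that differs on $\mathcal Q$. Since $g(\nu)\ge\nu g(1)$ on $[0,1]$, it also adds to $\Phi(T)$ at least the total frequency of the types in $T$ that meet $\mathcal Q$. The old kinds account for the other types. The scheme is thus weakly feasible, and its mass is at most $M+O(\gamma)$. ∎

## Appendix F: Proof of Theorem 7

Let $0<M,\nu<\infty$, $p=e^{-\nu}$ and $x=M\nu/\bar\ell$. The design belongs to the scheme with period 1, one kind of mass $M$, and single clones of weight $x$. The inequality $M>c(\nu)$ is equivalent to (II) together with
$$x\ell_0\psi(p)>1,\qquad2x\varphi_{1/2}(p)>\theta,\qquad x\delta_0\varphi_*(p)>\theta, \tag{F.1}$$
where the last inequality is absent if $|\mathcal L|=1$.

**Sufficiency.** We check (III). If one configuration is empty, use the first inequality of (F.1). Otherwise the last term of $E(F,G)$ is at least $1-\theta$. If each configuration covers a clone that the other does not, use the second inequality.

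In the remaining case, say every clone of $G$ is covered by $F$. Some run of $F$ is not a run of $G$, and it contains zero, one, or several runs of $G$. Accordingly, $F$ covers at least $\ell_0$, $\delta_0$ or 2 more clones than $G$. Each case follows from (F.1), since $\varphi_*\ge\theta\psi$ and $\varphi_*\ge\varphi_{1/2}$. Lemma 3 now applies.

**Necessity.** Suppose the success probability stays away from 0 along a subsequence, and fix $w$. Let $T_S$ be the set of runs inside cells with lengths in $S$.

Compute loads first with all cells. The cells contribute independently, each $O(r/n)$. By Chernoff's bound, with probability $1-o(1)$,
$$\nu_t(T_S)=\nu b_S(1+O(L/w))+o(1)\quad\text{for all }t\text{ and }S.$$
Fix designs with this property whose success probability stays away from 0, and apply Lemma 5.

Restricting to $\mathcal C$ removes total load $o(n)\cdot k\cdot O(r/n)=o(m)$. So all but $o(m)$ pools keep their loads up to $o(1)$. Each pool meets $O(n/r)$ cells, so all but $o(n)$ cells meet only $o(\Lambda)$ exceptional pools.

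Apply Lemma 5(a) to the runs of $T_S$ inside $\mathcal C$. Apply (IV), in a good cell with few exceptional pools, to three pairs:

- a shortest run and the empty configuration;
- a run and its shift by one clone;
- two nested runs whose lengths differ by $\delta_0$.

The number of pools that meet $F$ and miss $G$ is at most $k=(x+o(1))\Lambda$ times the number of clones covered by $F$ but not by $G$. Let $n\to\infty$, then $\varepsilon\to0$ and $w\to\infty$. We obtain (II) and (F.1) with weak inequalities, that is, $M\ge c(\nu)$.

Finally, suppose $M=0$ or $\nu\in\{0,\infty\}$. If $\nu=0$, only $o(m)$ pools meet $X$. If $\nu=\infty$, only $o(m)$ pools miss $X$, with probability $1-o(1)$. In all three cases, the vector of error-free results lies with probability $1-o(1)$ in a fixed set of size $e^{o(r\Lambda)}$. Given the design, $Y$ depends on $X$ only through this vector. The success probability is therefore at most $o(1)+e^{o(r\Lambda)}/|\Omega|=o(1)$.

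The statement about $c_{\rm set}$ follows by passing to subsequences on which $M$ and $\nu$ exist. ∎

## Appendix G: Proof of Theorem 9

The value of (VI) is unchanged if we allow any finite number of indices $i$ and all loads $\nu_i>0$. Indeed, for $\nu>1$, Lemma 2(c) gives $\varphi_s(e^{-\nu})\le\varphi_s(e^{-1})/\nu$, so $(\nu,a,b)$ may be replaced by $(1,a/\nu,b/\nu)$. For fixed $s$ and loads, (VI) is a linear program with two constraints, so it has an optimum with at most two nonzero variables.

**Lower bound.** Take a weakly feasible scheme, ignoring kinds without tiles. For a clone $y$, let $a_\kappa(y)$ be the weight of the tiles that contain $y$ but none of the preceding $L-1$ clones. Let $b_\kappa(y)$ be the weight of the other tiles containing $y$.

Apply (III) to the runs $[y-L+1,y]$ and $[y-L+1,y-1]$, and to the run $\{y\}$ and the empty configuration. This shows that $(a_\kappa(y),b_\kappa(y),\nu_\kappa)_\kappa$ satisfies the constraints of (VI) for some $s$.

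Classifying tiles by their first clone in a run gives
$$x_\kappa([y,y+\ell-1])\ge b_\kappa(y)+\sum_{i=0}^{\ell-1}a_\kappa(y+i).$$
Averaging over $\ell$ and over one period,
$$\sum_\kappa M_\kappa\ge\frac1w\sum_{y=1}^w\sum_\kappa\frac{\bar\ell a_\kappa(y)+b_\kappa(y)}{\nu_\kappa}\ge c_{\rm two}.$$
By Lemma 6, the error probability tends to 1 below $c_{\rm two}$.

**Upper bound.** Take a point satisfying the constraints of (VI), multiply its $a_i,b_i$ by $1+\varepsilon$, and omit any index with $a_i=b_i=0$. Use period 1. In kind $i$, give every single clone weight $a_i$ and every interval of length $h$ weight $b_i/h$. Put
$$M_i=\frac{\bar\ell a_i+b_i(h+\bar\ell-1)/h}{\nu_i},$$
so that the load is $\nu_i$. As $h\to\infty$, the mass tends to the objective of (VI).

The second constraint of (VI) gives (III) when one configuration is empty. The first gives it otherwise, because some clone is covered by exactly one of the two. By Lemma 2 and $\nu_i\le1$,
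$$\Phi(T)\ge g(1)\alpha(T)\sum_ip_i(a_i+b_i)\ge g(1)\alpha(T)\frac{\tau_s}{\varphi_s(1)}\ge\frac{g(1)}{\psi(1)}\alpha(T). \tag{G.1}$$
So (VII) gives (II). The scheme is feasible, and Lemma 3 completes the proof that $c_{\rm opt}=c_{\rm two}$ is the sharp threshold.

**Strict inequalities.** On the set of all types, $\Phi=\sum M_iI(p_i)\le C\sum M_i$. Hence (G.1) gives $c_{\rm two}\ge g(1)/(C\psi(1))>(1-\theta)/C$.

Let $\nu$ maximize $\nu\psi(e^{-\nu})$ over $\nu>0$. By the first paragraph we may take $\nu\le1$. Put $p=e^{-\nu}$, and use one index in (VI), with $a=\theta/\varphi_*(p)$ and $a+b=1/\psi(p)$. The maximum defining $\psi$ is attained at some $s<1$, where $\tau_s>\theta$, so $b>0$. Since $\bar\ell>1$ and $\ell_0=1$,
$$c_{\rm two}\le\frac{\bar\ell}{\nu\psi(p)}-\frac{(\bar\ell-1)b}\nu<\frac{\bar\ell}{\nu\psi(p)}\le c_{\rm set}.\qquad∎$$
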